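# Random numberings for the greedy multiflow algorithm in directed trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for maximum integral multiflow takes the commodities in a prescribed order and routes as much as possible for each. In a rooted tree, some order is optimal for all capacities. In any directed tree, some order attains half the optimum. We ask whether a random order, chosen from the tree and the commodities but not the capacities, can guarantee more than one half in expectation. In stars it can guarantee $1-1/e$. We prove that in directed trees no constant above $1/2$ is possible, even for two binary trees glued at their roots. For centred trees, obtained by gluing an in-tree and an out-tree at their roots, we determine the obstruction: a family of such trees admits a guarantee bounded away from $1/2$ if and only if the smaller of the two Strahler numbers is bounded.

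**Keywords.** maximum integral multiflow, directed tree, randomized greedy algorithm, Ramsey's theorem, Strahler number.

## 1. Introduction

Let $T$ be a directed tree with capacities on its edges, and let each of $K$ commodities be a directed path of $T$. The maximum integral multiflow problem asks for integral flows on these paths, of largest total value, that respect the capacities. Costa, Létocart and Roupin [5] solve it in rooted trees by numbering the commodities, without looking at the capacities, and saturating them one after another. They close by reporting that every numbering they tried for general directed trees had a counterexample. We ask what can be saved by drawing the numbering at random.

Orders that make the greedy algorithm exact are studied in [1], [12]. For approximation, the algorithm of Garg, Vazirani and Yannakakis [9] gives a numbering that attains half the optimum in every tree. A fixed numbering cannot guarantee more even in a star, where the problem contains bipartite matching. There, however, randomization helps. The Ranking algorithm of Karp, Vazirani and Vazirani [13] guarantees $1-1/e$, and it keeps this guarantee with arbitrary capacities [2] and with matroid rank valuations [11]. Greedy algorithms that treat the parts of a partition in random order also beat $1/2$ [4], [15]. Guruganesh and Singla [10] beat $1/2$ for two arbitrary matroids, by an algorithm that sometimes refuses a feasible element. In view of these results and of [5], one might expect a good random numbering in every directed tree.

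We show that none exists. The best guarantee of a random numbering in directed trees is exactly $1/2$ (Theorem 1). The bound holds for every distribution, however it is adapted to the tree and the commodities. We then show that, among trees made of an in-tree and an out-tree with a common root, the obstruction used in the proof is the only one (Theorem 2).

Several ideas come from elsewhere. Ramsey's theorem has been used before to put oblivious algorithms in a canonical form, for instance in [8]. Lemmas 1 and 2 are in the spirit of the lexicographic Ramsey theorem [6] and of work on invariant random orders [3]. Inequality (2) is a form of the hastiness lemma of [14], [10]. Lemma 5(iii) is a monotonicity property familiar from Ranking and from matroid kernels [7]. We prove all of these statements below.

Section 2 contains the definitions and a small example. Section 3 proves the impossibility result, and Section 4 gives a random numbering for centred trees and analyses it.

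## 2. Numberings and their ratios

Capacities $u$ are nonnegative integers. Given a numbering $\pi$, the greedy algorithm considers the commodities in that order and routes on each the smallest residual capacity of its edges. Let $\Phi_\pi(u)$ be the value obtained and $\Phi^*(u)$ the optimum. A random numbering, whose distribution does not depend on $u$, has *ratio* $c$ if
$$\mathbb E\,\Phi_\pi(u)\ge c\,\Phi^*(u)\qquad\text{for all }u.$$
Allowing zero capacities is only a convenience, since one can replace $u$ by $Mu+\mathbf 1$ and let $M\to\infty$.

Let $\rho(T)$ be the supremum of the $c$ such that every list of commodities in $T$ has a random numbering of ratio $c$. Then $\rho(T)\ge 1/2$ by [9], and $\rho(T)=1$ for rooted trees by [5].

The *Strahler number* of a rooted tree is the largest height of a complete binary tree of which it contains a subdivision, oriented away from the root. For a vertex $v$, let $\sigma^+(v)$ be the Strahler number of the tree of vertices reachable from $v$. Define $\sigma^-(v)$ in the same way after reversing all edges, and put
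$$h(T)=\max_v\ \min\{\sigma^-(v),\sigma^+(v)\}.$$
The tree is *centred* if it is the union of an in-tree $T^-$ and an out-tree $T^+$ that share only their root $o$.

We first observe that the search for an exact numbering fails even if the capacities may be consulted.

**Proposition 1.** *There is a centred tree with 11 vertices, 7 commodities and fixed capacities on which no numbering is optimal.*

*Proof.* Take four paths meeting at $o$, with the capacities shown:
$$a_3\xrightarrow{2}a_2\xrightarrow{3}a_1\xrightarrow{4}o,\qquad b_2\xrightarrow{2}b_1\xrightarrow{3}o,$$
$$o\xrightarrow{3}c_1\xrightarrow{2}c_2,\qquad o\xrightarrow{4}d_1\xrightarrow{3}d_2\xrightarrow{2}d_3.$$
The commodities are $a_3c_1$, $a_3d_1$, $a_2c_2$, $b_2c_2$, $b_2d_2$, $a_1d_3$, $b_1d_3$. One unit on each is feasible. Every commodity has four edges and the capacities sum to 28, so the optimum is 7 and every optimal solution saturates all edges.

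Each of $a_2,a_1,b_1,c_1,d_1,d_2$ is an end of exactly one commodity, and saturation forces flow 1 on that commodity. The seventh commodity then has flow 1 as well. But the greedy algorithm routes at least 2 units on its first commodity. □

## 3. No random numbering beats one half

**Theorem 1.** *For every $\varepsilon>0$ there is an $h$ such that $\rho(T)\le 1/2+\varepsilon$ for every directed tree with $h(T)\ge h$.*

Throughout this section we suppose that the theorem fails for some $\varepsilon$, and we put $c=1/2+\varepsilon$. We obtain an infinite random order with many symmetries (3.1), show that it is essentially a random depth-first order (3.2), and construct capacities that defeat it (3.3).

**3.1. An invariant random order.** Let $W$ be the set of infinite binary sequences with finitely many ones. Let $W_n\cong\{0,1\}^n$ consist of those that vanish after position $n$.

The instance $\mathcal I_n$ has a commodity $(x,y)$ for each pair in $W_n\times W_n$. Each commodity has a finite private capacity. In addition, each nonempty word $w$ of length at most $n$ has two capacities, possibly infinite. One is shared by the commodities whose $x$ begins with $w$, and the other by those whose $y$ begins with $w$.

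A tree with $h(T)\ge 2n$ contains this instance. Label the nodes of the two subdivided binary trees by words, and send $(x,y)$ from the leaf $xy$ of the in-tree to the node $y$ of the out-tree. The edge at the leaf $xy$ is private, and unneeded edges receive very large capacities. Hence every $\mathcal I_n$ has a random numbering of ratio $c$. We call such a numbering *good*. A random linear order on $W\times W$ is good if all its restrictions to $W_n\times W_n$ are good.

The *swap* at a word $w$ flips bit $|w|+1$ of every sequence that begins with $w$. The *insertion* at $k$ inserts a zero at position $k$ of every sequence. The *pullback* of an order by a pair of injections $(\varphi,\psi)$ compares the pairs $(x,y)$ as the order compares the pairs $(\varphi x,\psi y)$.

**Lemma 1.** *There is a good random order on $W\times W$ whose law is unchanged under pullback by $(\varphi,\psi)$, whenever $\varphi$ and $\psi$ are compositions of swaps and insertions.*

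*Proof.* For $L=\{l_1<\dots<l_n\}\subseteq[N]$, let $\iota_L:W_n\to W_N$ write bit $k$ at position $l_k$ and zeros elsewhere.

Pullback by $(\iota_L,\iota_{L'})$ preserves goodness. Indeed, capacities for $\mathcal I_n$ can be copied to $\mathcal I_N$. Give the prefix of length $l_k$ of $\iota_Lx$ the capacity of the prefix of length $k$ of $x$, do the same for $y$ and $L'$, and make the other prefixes infinite. Copy the private capacities, and give private capacity zero outside the image.

This pullback also preserves invariance under swaps. Applying a swap before $\iota_L$ has the same effect as applying a suitable swap after it.

Fix $n$ and take $N$ large. By averaging over the automorphisms of the two binary trees, choose a good law $\nu$ on $\mathcal I_N$ that is invariant under swaps. For $S\subseteq[N]$ of even size, let $\nu_S$ be its pullback by $(\iota_L,\iota_{L'})$, where $L$ and $L'$ are the lower and upper halves of $S$.

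Partition the laws on numberings of $\mathcal I_n$ into finitely many classes of diameter less than $1/n$ in total variation. Colour each $2n$-subset $S$ by the class of $\nu_S$. Ramsey's theorem gives a set $H$ of size $4n$ whose $2n$-subsets all have the same colour.

The law $\mu_n=\nu_H$ on $\mathcal I_{2n}$ is good and invariant under swaps. Its pullbacks by $(\iota_L,\iota_{L'})$, for $n$-subsets $L,L'$ of $[2n]$, are within $1/n$ of each other. On $W_n$, the identity is $\iota_{[n]}$ and the insertion at $k\le n$ is $\iota_{[n+1]\setminus\{k\}}$.

Take a subsequence of the $\mu_n$ that converges on every $W_k\times W_k$. The limits are consistent, so they define a random order on $W\times W$. It is good and invariant under swaps and insertions in either coordinate. □

We fix this random order. We shall use the following consequence of Lemma 1 countably many times.

> (∗) Let $\mathcal A$ be a measurable property of orders. The events "the order has $\mathcal A$" and "its pullback by $(\varphi,\psi)$ has $\mathcal A$" have equal probability. If one contains the other, they coincide almost surely.

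Note that the map $x\mapsto wx$ is a composition of insertions and swaps for every word $w$.

**3.2. The structure of the order.** The *cone* $[w]$ is the set of sequences in $W$ that begin with $w$. A *rectangle* is a product of two cones. Two subsets of $W\times W$ are *separated* if their projections are disjoint in each coordinate.

Write $R\preceq R'$ if for every $f\in R'$ some $g\in R$ satisfies $g\le f$. This is a total preorder on rectangles, and $R\preceq R_1$ whenever $R_1\subseteq R$. Two rectangles *tie* if each is $\preceq$ the other. The strict relation $R\prec R'$ means that some element of $R$ precedes all of $R'$.

**Lemma 2.** *Almost surely, exactly one of the following holds.*

- **(T)** *All rectangles tie.*
- **(X)** *Every word $w$ has a sign $j(w)\in\{0,1\}$ with this property: if $I\times J$ and $I'\times J'$ are separated rectangles, $I\subseteq[w\,j(w)]$ and $I'\subseteq[w\,(1-j(w))]$, then $I\times J\prec I'\times J'$.*
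- **(Y)** *The same holds with the two coordinates exchanged.*

*Conditionally on (X), or on (Y), the signs are independent fair bits.*

*Proof.* All statements below hold almost surely.

(a) *If $R,R'$ are separated and $R\preceq R'$, then $R_1\preceq R_1'$ for all subrectangles $R_1\subseteq R$ and $R_1'\subseteq R'$.*

Let $f=(x,y)$ be separated from $R=[w]\times J$, and let $i$ be a bit. There is a composition $\varphi$ that maps $[w]$ onto $[wi]$ and fixes $x$. To obtain it, insert a zero at position $|w|+1$, and swap at $w$ if $i=1$. The image of $x$ has the same first $|w|$ bits as $x$, and these differ from $w$. So finitely many swaps return it to $x$ without moving $[w]$.

By (∗), if some element of $[w]\times J$ precedes $f$, then so does some element of $[wi]\times J$. The same holds in the second coordinate. Iterating, and applying this to every $f\in R'$, we get $R_1\preceq R'\preceq R_1'$.

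(b) *If two separated rectangles tie, then (T) holds.*

Suppose that $R=[a]\times[b]$ ties with a rectangle $R'$ separated from it. By (a), every subrectangle $R_1$ of $R$ satisfies $R_1\preceq R'\preceq R\preceq R_1$. So all subrectangles of $R$ tie. This event contains (T), and it says that the pullback by $(x\mapsto ax,\ y\mapsto by)$ satisfies (T). Apply (∗).

(c) *If no two separated rectangles tie, then (X) or (Y) holds.*

By (a), the relation $\prec$ between separated rectangles now passes to subrectangles. For words $a,b$, put $R_{ij}=[ai]\times[bj]$. Call the earlier of $R_{00},R_{11}$ and the earlier of $R_{01},R_{10}$ the *winners* at $(a,b)$. The two winners have the same $i$ or the same $j$, but not both.

Suppose that they have the same $j$, and put $J=[bj]$ and $J'=[b(1-j)]$. Then
$$[a0]\times J\prec[a1]\times J',\qquad [a1]\times J\prec[a0]\times J'.$$
Let $Q(w)$ be the event that $I\times J\prec I'\times J'$ for all disjoint cones $I,I'\subseteq[w]$. If both $Q(a0)$ and $Q(a1)$ failed, with witnesses $I_0,I_0'$ and $I_1,I_1'$, we would have the cycle
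$$I_0'\times J'\prec I_0\times J\prec I_1'\times J'\prec I_1\times J\prec I_0'\times J'.$$
So $Q(w)$ holds for some $w$. By (∗), applied to $x\mapsto wx$, it holds for the empty word. In particular, the winners at $(a',b)$ share $j$ for every $a'$.

Symmetrically, if the winners at $(a,b)$ share $i$, then the winners at $(a,b')$ share $i$ for every $b'$. If both situations occurred, at $(a_1,b_1)$ and $(a_2,b_2)$ respectively, the winners at $(a_2,b_1)$ would share both indices. So only one situation occurs. In the first, the events $Q$ for the empty word give (Y). The second gives (X).

Finally, (X) and (Y) are invariant under swaps. The group generated by swaps acts transitively on the depth-first orders of a finite complete binary tree, and these orders correspond to the assignments of signs to its internal nodes. The signs are therefore conditionally uniform. □

**3.3. The capacities.** Let $d$ be a multiple of 4 and put $q=d/4$. For $z\in\{0,1\}^d$ and $1\le i\le d$, let $z^{(i)}$ be $z$ with bit $i$ flipped. Consider the rectangles
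$$X_z=[z0^{d+1}]\times[z1],\qquad Y_z=[z1]\times[z0^{d+1}],\qquad D_{z,i}=[z0^i1]\times[z^{(i)}0^i1].$$
They are pairwise separated. We call the $D_{z,i}$ *decoys*.

Give capacity $q$ to every prefix $z0$, in each coordinate, and call these $2^{d+1}$ prefixes *blocks*. Give capacity 1 to every prefix $z0^i1$ of the first coordinate. All other prefixes are infinite.

In each of our rectangles $R$ we shall choose a finite nonempty set $F_R$. Its members get private capacity $q$, and all other commodities get private capacity zero. These capacities belong to $\mathcal I_n$ for large $n$.

Each of $X_z$ and $Y_z$ uses one block, and every block is used by exactly one of them. The decoy $D_{z,i}$ uses the blocks of $X_z$ and of $Y_{z^{(i)}}$. Hence $\Phi^*=2^{d+1}q$.

Once the first member of $F_R$ has been processed, a capacity common to all of $F_R$ is saturated. So the greedy value depends only on the order in which the minima of the sets $F_R$ appear. We regard this as an order on the rectangles.

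**Lemma 3.** *If the rectangles are ordered as in (X), or as in (Y), with independent fair signs, the expected greedy value is at most $(1/2+d^{-1/2})\Phi^*$.*

*Proof.* Every block ends saturated, and a unit on a decoy uses two blocks. So the greedy value equals $\Phi^*$ minus the flow on the decoys.

Call $D_{z,i}$ *early* if it precedes both $X_z$ and $Y_{z^{(i)}}$. Only early decoys receive flow. An early decoy receives its unit unless one of its blocks has already been filled by $q$ other early decoys. If $N_\beta$ is the number of early decoys through the block $\beta$, the flow on the decoys is thus at least
$$\frac12\sum_\beta N_\beta-\sum_\beta(N_\beta-q)^+.$$

Under (X), the two comparisons that make $D_{z,i}$ early are decided by the signs of $z0^i$ and $z_1\dots z_{i-1}$. Under (Y), they are decided by the signs of $z_1\dots z_{i-1}$ and $z^{(i)}0^i$. In both cases the words have lengths $i-1$ and $d+i$.

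The $d$ decoys through a block have distinct indices $i$, so they involve $2d$ distinct signs. Hence $N_\beta$ is binomial with parameters $d$ and $1/4$. Its mean is $q$, and
$$\mathbb E(N_\beta-q)^+=\tfrac12\,\mathbb E|N_\beta-q|\le\sqrt{3d}/8.$$
The expected greedy value is therefore at most $2^d(q+\sqrt{3d}/4)<(1/2+d^{-1/2})\Phi^*$. □

*Proof of Theorem 1.* By Lemma 3, some fixed order $R_1,\dots,R_m$ of our rectangles gives a greedy value at most $(1/2+d^{-1/2})\Phi^*$. Let $\eta>0$.

First choose the finite sets so large that, except with probability $\eta/2$, whenever $R_k\prec R_l$ some member of $F_{R_k}$ precedes all of $R_l$. This property survives enlargement of the sets.

Next enlarge $F_{R_{m-1}},\dots,F_{R_1}$, in this order. Under (T), some element of $R_k$ precedes $\min F_{R_{k+1}}$. We can therefore make $F_{R_k}$ so large that, except with probability $\eta/(2m)$, the event (T) implies $\min F_{R_k}<\min F_{R_{k+1}}$.

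Outside an event of probability at most $\eta$, the minima now appear in the order $R_1,\dots,R_m$ under (T), and in the order $\prec$ under (X) and (Y). By Lemmas 2 and 3, the expected greedy value is at most $(1/2+d^{-1/2}+\eta)\Phi^*$. For large $d$ and small $\eta$ this is less than $c\,\Phi^*$, although the order is good. □

## 4. A random numbering in centred trees

Put $\varepsilon_0=1/2$ and $\varepsilon_h=1536^{-1/(2\varepsilon_{h-1})}/50176$ for $h\ge 1$. This is a decreasing sequence of positive numbers.

**Theorem 2.** *Every centred tree with $h(T)\le h$ satisfies $\rho(T)\ge 1/2+\varepsilon_h$. If $T^-$ or $T^+$ is a union of paths that share only $o$, then $\rho(T)\ge 1-1/e$.*

The second statement is a by-product, close to the random-order result of [15]. The first statement and Theorem 1 give the following characterization.

**Corollary.** *A family of centred trees satisfies $\inf\rho(T)>1/2$ if and only if $h(T)$ is bounded on the family.*

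Reversing the edges if necessary, we assume $\sigma^+(o)\le h$.

**4.1. The numbering procedure.** We begin with the exchange property that underlies the algorithm of [5].

**Lemma 4.** *Suppose that, when $p$ is processed, every later commodity sharing an edge with $p$ shares an initial segment of $p$. Then each unit routed on $p$ lowers the optimum of the residual instance by at most one. The same holds with final segments.*

*Proof.* Earlier commodities contain a saturated edge. Take an optimal residual solution and remove one unit from a commodity of positive flow with the longest overlap with $p$, if there is one. This leaves room for a unit on $p$. □

The commodities that avoid $o$ are numbered first. We take those in $T^+$ by decreasing distance of the source from $o$, and then those in $T^-$ by decreasing distance of the sink from $o$. By Lemma 4 this loses nothing. It remains to obtain the stated ratios for commodities through $o$.

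Suppose that $T^+$ has Strahler number $k\ge1$. Its vertices $v$ with $\sigma^+(v)=k$ form a path from $o$, since two incomparable ones would give Strahler number $k+1$. We call this path the *spine*.

For each edge that leaves the spine, the commodities using that edge form a *part*. Each commodity whose sink is on the spine forms a part by itself. The *exit* of a part is the last spine vertex on its paths. The portion of $T^+$ used by a part has Strahler number at most $k-1$.

```
procedure Randomnumbering
input:  a list of commodities through o
1. restrict T+ to the edges used by the list;
2. if T+ is a path then
      order the commodities by increasing distance of the sink from o
   else
      compute the spine and the parts;
      order each part, independently, by Randomnumbering;
      with probability 1/2 each, concatenate the parts
         (A) by increasing distance of the exit from o, or
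         (B) in uniformly random order
   endif
end Randomnumbering
```

If $T^+$ is a path, the procedure is optimal by Lemma 4. This is the case $h=0$.

Rule (B) can fail when a spine edge of small capacity lets distant parts block nearby ones. The analysis shows that rule (A) then does well.

**4.2. Three facts on matroids.** Replace each commodity by sufficiently many unit copies, numbered consecutively. The capacities of $T^-$ and of $T^+$ define laminar matroids $M_1$ and $M_2$ on the copies. The greedy algorithm takes a copy whenever this keeps its solution independent in both matroids, so it ends with a maximal common independent set.

Write $r(S\mid G)=r_1(S\cup G)-r_1(G)$, where $r_1$ is the rank function of $M_1$. This quantity is subadditive in $S$ and decreases when $\operatorname{span}_1G$ grows. It also satisfies $r(S\mid G)\le r(S\mid G')+r(G'\mid G)$.

**Lemma 5.** *Let $O$ be a common independent set, and let $N$ be a direct summand of $M_2$.*

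(i) *Every common independent set $S$ can be extended by at least $|O|-2|S|$ elements of $O$.*

(ii) *Every maximal common independent set $G$ satisfies $|G\cap N|\le 2|G|-|O|+r(O\cap N\mid G)$.*

(iii) *If $G$ is the greedy solution for some sequence of elements, and $G'$ is the greedy solution after $N$ is deleted from the sequence, then $\operatorname{span}_1G'\subseteq\operatorname{span}_1G$.*

*Proof.* (i) In each matroid, $S$ can be extended by at least $|O|-|S|$ elements of $O$. Intersect the two extensions.

(ii) The elements of $O\setminus N$ outside $\operatorname{span}_1G$ lie in $\operatorname{span}_2(G\setminus N)$, so there are at most $|G\setminus N|$ of them. Hence
$$|O|-|G|\le r(O\mid G)\le r(O\cap N\mid G)+|G|-|G\cap N|.$$

(iii) We show that the two runs maintain $G'\subseteq\operatorname{span}_1G$ and $G\setminus N\subseteq\operatorname{span}_2G'$. An element of $N$ disturbs neither inclusion. Consider the next element $g\notin N$.

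If $G'$ takes $g$, then $g\notin\operatorname{span}_2(G\setminus N)$, and so $g\notin\operatorname{span}_2G$. Thus $G$ takes $g$ or already spans it in $M_1$. If $G$ takes $g$, then $g\notin\operatorname{span}_1G'$. Thus $G'$ takes $g$ or already spans it in $M_2$. □

**4.3. The ratio of the procedure.** We use induction on $h$. Assume that the numbering of each part has ratio $\alpha=1/2+\varepsilon$, where $\varepsilon=\varepsilon_{h-1}$. Fix the capacities and an optimal solution $O$. We may assume that $O$ is nonempty, and we measure all sizes, ranks and capacities in units of $|O|$.

*Removing the wide edges.* Let $e^*$ be the first spine edge of capacity at most $3/4$. Call the spine edges before it *wide*. If there is no such edge $e^*$, all spine edges are wide.

Raise the capacities of the wide edges to at least 2. For any numbering, the old and new runs agree until they reach size $3/4$. So the two outputs satisfy
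$$|G_{\rm old}|\ge\min\{|G_{\rm new}|,\,3/4\}.$$
If the new optimum is at least $3/2$, Lemma 5(i) gives $|G_{\rm old}|\ge3/4$, and we are done.

Otherwise every feasible solution has size less than $3/2$. The wide edges can never be saturated, and we omit their constraints from $M_2$. Since $1/2\le|G_{\rm new}|\le3/2$, we have
$$|G_{\rm old}|-\tfrac12\ \ge\ \tfrac14\bigl(|G_{\rm new}|-\tfrac12\bigr).\tag{1}$$

From now on we work with the new capacities, for which $O$ is still feasible. Call a part *near* if it does not use $e^*$, and let $N$ be the union of the near parts. Each near part is a direct summand of $M_2$. The set $O_N=O\cap N$ has size at least $1/4$.

Let $A$ and $B$ be the outputs under rules (A) and (B), and put
$$\delta=\mathbb E(2|A|-1)+\mathbb E(2|B|-1).$$
Both random variables are nonnegative. We must bound $\delta$ from below.

*Rule (B).* Give the parts independent uniform times $t_P\in[0,1]$, independent of everything else. Let $B_t$ be the solution built from the parts with $t_P<t$. Let $B_t^P$ be the corresponding solution when the part $P$ is deleted. Let $\operatorname{opt}_P(S)$ be the largest amount from $P$ that can be added to $S$. Put
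$$v(t)=\mathbb E|B_t|,\qquad g_P(t)=\mathbb E\operatorname{opt}_P(B_t^P),\qquad \Delta(t)=\mathbb E\,r(O_N\mid B_t).$$
The function $\Delta$ is nonincreasing.

Given $t_P=t$, the part $P$ faces residual capacities that are independent of its own numbering. It therefore contributes at least $\alpha g_P(t)$ in expectation, and $v'(t)\ge\alpha\sum_Pg_P(t)$.

We have $\operatorname{opt}_P(B_t)=0$ if $t_P<t$, and $B_t=B_t^P$ otherwise. Hence $(1-t)g_P(t)=\mathbb E\operatorname{opt}_P(B_t)$. Summing over $P$ and using Lemma 5(i), we get
$$v'(t)\ge\alpha\,\frac{1-2v(t)}{1-t}.$$
So $(1-2v(t))(1-t)^{-2\alpha}$ is nonincreasing, and
$$1-2v(t)\le(1-t)^{2\alpha}.\tag{2}$$

If $P$ is near, it is a direct summand of $M_2$, and Lemma 5(iii) gives
$$\operatorname{opt}_P(B_t^P)\ \ge\ r(O\cap P\mid B_t^P)\ \ge\ r(O\cap P\mid B_t).$$
By subadditivity,
$$\sum_{P\text{ near}}g_P(t)\ge\Delta(t).\tag{3}$$
Thus the near parts contribute at rate at least $\Delta(t)/2$.

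For $0<s<1$, apply (2) at time $1-s$ and (3) afterwards. This gives $\delta\ge2v(1)-1\ge-s^{2\alpha}+s\Delta(1)$, that is,
$$\Delta(1)\le\delta/s+s^{2\varepsilon}.\tag{4}$$
For $0<\eta<1$, inequality (3) and Lemma 5(ii) give
$$\tfrac12\eta\,\Delta(\eta)\le\mathbb E|B\cap N|\le\delta+\Delta(1).\tag{5}$$

*Rule (A).* Let $e'$ be the first spine edge saturated by $A$, and let $\kappa$ be its capacity. Put $\kappa=0$ if there is no such edge.

The parts that avoid $e'$ are processed first, and they contain at least $1-\kappa$ of $O$. By Lemma 5(i), $|A|\ge(1-\kappa)/2+\kappa$. Hence $\mathbb E\kappa\le\delta$.

An element of $B_\eta$ outside $\operatorname{span}_1A$ uses an edge of $T^+$ saturated by $A$. If that edge is on the spine, the element uses $e'$, and such elements of $B_\eta$ have total size at most $\kappa$. Otherwise the edge is used by only one part $P$. By considering the saturated edges off the spine that are nearest to $o$, we see that such elements of $B_\eta\cap P$ have total size at most $|A\cap P|$.

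Only parts with $t_P<\eta$ meet $B_\eta$, and the times are independent of $A$. Therefore
$$\mathbb E\,r(B_\eta\mid A)\le\mathbb E\kappa+\eta\,\mathbb E|A|\le\delta+\tfrac32\eta.$$

The near parts come first under rule (A), so $|A\cap N|\ge|O_N|/2\ge1/8$. Lemma 5(ii) now gives
$$\tfrac18\ \le\ \delta+\mathbb E\,r(O_N\mid A)\ \le\ 2\delta+\Delta(\eta)+\tfrac32\eta.\tag{6}$$

*Combining the two rules.* Take $\eta=1/24$. Inequalities (4), (5) and (6) yield
$$\tfrac1{16}\ \le\ 2\delta+48\bigl(\delta+\delta/s+s^{2\varepsilon}\bigr)\ \le\ 98\,\delta/s+48\,s^{2\varepsilon}.$$
With $s=1536^{-1/(2\varepsilon)}$, the last term is $1/32$, and so $\delta\ge s/3136$.

The procedure mixes the two rules equally, so $\mathbb E|G_{\rm new}|-1/2=\delta/4$. By (1),
$$\mathbb E|G_{\rm old}|\ge\tfrac12+\delta/16\ge\tfrac12+\varepsilon_h.$$
This proves the first statement of Theorem 2.

For the second statement, assume that $T^+$ is a union of paths sharing only $o$. Take $\{o\}$ as the spine, use rule (B) alone, and leave the capacities unchanged. All parts are near, and each is numbered optimally, so $\alpha=1$. By (3), $v'(t)\ge\Delta(t)\ge1-v(t)$. Hence $v(1)\ge1-1/e$. □

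## 5. Conclusion

In directed trees, a numbering chosen without the capacities guarantees one half of the optimum, and randomization does not improve this constant. For centred trees, an improvement is possible exactly when one of the two halves has bounded Strahler number. The procedure that achieves it reduces to the algorithm of [5] in its base case.

Both theorems are weak as quantitative statements. Theorem 1 rests on compactness, and $1/\varepsilon_h$ in Theorem 2 grows like a tower of exponentials. The true rate at which $\rho(T)$ approaches $1/2$ remains open. We also do not know whether the corollary holds for trees without a centre. Finally, when the numbering may depend on the capacities, Proposition 1 and [9] place its worst-case ratio between $1/2$ and $6/7$, and we do not know the exact value.
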